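\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\one}{\mathbf 1}

\title{A Short Stability Proof for Scheduling via Rate Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the ``schedule as you learn'' (SYL) policy of Promponas, Valls, Nikolakakis, Kalogerias, and Tassiulas, which learns a service rate by dual averaging and draws schedules at random with that mean. Their main theorem says that the queues are strongly stable if the solution of the underlying rate optimization exceeds the arrival rate $\lambda$ in every coordinate. We give an elementary proof that rests on one exponential moment bound and uses no regret bounds, conjugate functions, or duality theory. The arrival and schedule sets are finite, and the arrivals have mean $\lambda$ given the past; we show that an unconditional mean is not enough. The objective need only be convex with a unique constrained minimizer. In the same model, the bound also shows that the slack-variable form of SYL is stable for every $\lambda$ in the interior of the capacity region.
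\end{abstract}

\section{Introduction}
\label{sec:introduction}

A scheduler that knows the arrival rate $\lambda$ can keep its queues stable without looking at them: it fixes a service rate above $\lambda$ and draws random schedules with that mean. Promponas \emph{et al.}~\cite{PVN+24} extended this idea to unknown $\lambda$. Their policy, SYL, computes a rate $\bar\mu_k$ in each slot $k$ with Nesterov's dual averaging~\cite{Nes09}. They state that the queues are strongly stable whenever the target $\mu^\star$ of the learning is strictly above $\lambda$~\cite[Theorem~1]{PVN+24}.

A toy example shows what a proof has to control.

\begin{example}
\label{ex:toy}
One queue receives i.i.d.\ Bernoulli arrivals of mean $1/2$. Its service rate $r_k$ is $0$ for $k\le N$ and $1$ afterwards, where $N$ is independent of the arrivals and $\Prob(N\ge k)=1/\sqrt k$. The rate converges in mean square, since $\E[(r_k-1)^2]=1/\sqrt k$. Yet the expected backlog after $k$ slots is at least $\frac k2\Prob(N\ge k)=\sqrt k/2$.
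\end{example}

Thus the relevant quantity is the probability that the learned rate is too low. A backlog can grow only linearly, so it suffices to make this probability $o(1/k)$. We bound it directly, which takes less work than a convergence analysis of dual averaging. All our results assume finite arrival and schedule sets, and arrivals with conditional mean $\lambda$. The contributions are:
\begin{itemize}
\item A short proof of the stability theorem of~\cite{PVN+24} (Theorem~\ref{th:main}). Its tools are the expansion of a square, compactness, the inequalities of Jensen and Markov, and $e^x\le1+x+x^2$ for $|x|\le1$. It does not need strong convexity, and it gives an explicit backlog bound.
\item A proof, from the same lemma, that the slack-variable form of SYL suggested in~\cite{PVN+24} is stable throughout the interior of the capacity region (Theorem~\ref{th:slack}).
\end{itemize}

Sec.~\ref{sec:related} compares the argument with earlier ones. Sec.~\ref{sec:preliminaries} gives a stability criterion, Sec.~\ref{sec:formulation} describes the model and the policy, and Sec.~\ref{sec:main} states the results. The whole proof of Theorem~\ref{th:main} is in parts A--C of the Appendix.

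\section{Background and Related Work}
\label{sec:related}

The only earlier argument for the theorem that we know of is the one in~\cite{PVN+24}. It has four steps. The first derives a regret bound for dual averaging from Fenchel's inequality and the smoothness of a conjugate function. The second uses strong duality, strong convexity, and a normal-cone condition to obtain $\E[\|\bar\mu_k-\mu^\star\|^2]=O(\log k/\sqrt k)$. The third deduces that $\E[\bar\mu_k]$ is eventually above $\lambda$. The fourth applies a drift criterion that requires the queue increment to be independent of the backlog. Under SYL, both depend on past arrivals, so this independence need not hold. Example~\ref{ex:toy} shows that the conclusions of the second and third steps do not suffice without it. We replace the first three steps by one elementary estimate, which is also strong enough to remove the independence requirement.

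The ingredients are classical. Quadratic drift goes back to Tassiulas and Ephremides~\cite{TE92}, and comparing the chosen action with a fixed feasible one inside the drift is the drift-plus-penalty method~\cite{Nee10,Nee14}. Turning negative drift into an exponential supermartingale is the technique of Kingman~\cite{Kin64} and Hajek~\cite{Haj82}. Treating separately the slots in which an estimate is inaccurate is common in work on learning in queues; see, e.g.,~\cite{SBP21}.

The closest analysis is that of Wei, Yu, and Neely~\cite{WYN15}, who prove high-probability bounds for drift-plus-penalty with a fixed parameter. Their supermartingale has unbounded increments, so they truncate it at a stopping time and separately bound the tails of the virtual queues. Related sums of constraints weighted by multipliers are estimated in~\cite{YNW17,YLL26}. Our observation is that SYL needs no truncation. With steps $1/\sqrt k$, the product of the step and the multiplier is bounded on every sample path. The negative drift at a strictly feasible point then dominates the variance.

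\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

We follow the notation of~\cite{PVN+24}. The order $\preceq$ and the positive part $[\cdot]^+$ act on each coordinate, and $\one$ is the vector of ones. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms. We write $\E_k$ for expectation given the history before slot $k$. A sequence is \emph{predictable} if its $k$-th term is determined by that history. We will use the fact that
\begin{align}
x\preceq x' \quad\Longrightarrow\quad \|[x]^+\|\le\|x'\|.
\label{eq:plus}
\end{align}

\subsection{Strong stability of a queuing system}

Let $Q_1\in\mathbf R^n_+$ be fixed, and let $Q_{k+1}=[Q_k+Z_k]^+$, where $Z_k$ is the net input in slot $k$. The system is \emph{strongly stable}~\cite{Nee10} if
\begin{align*}
\overline Q:=\limsup_{k\to\infty}\frac1k\sum_{i=1}^k\E[\|Q_i\|_1]<\infty .
\end{align*}
The choice of norm does not affect this property. The usual drift criterion tolerates rare slots in which the drift has the wrong sign.

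\begin{proposition}
\label{prop:stability}
Suppose that $\|Z_k\|\le D$ for all $k$. Let $\epsilon>0$ and $p_k:=\Prob(\E_k[Z_k]\not\preceq-\epsilon\one)$. If $kp_k\to0$, then $\overline Q\le D^2/(2\epsilon)$.
\end{proposition}

\section{Problem Formulation}
\label{sec:formulation}

From now on, $Z_k=A_k-S_k$. The arrivals $A_k$ and the schedules $S_k$ take values in finite sets $\mathcal A,\mathcal S\subset\mathbf R^n$. Put
\begin{align*}
C:=\mathrm{conv}(\mathcal S),\qquad D:=\max_{a\in\mathcal A,\,u\in C}\|a-u\|.
\end{align*}

\subsection{The arrivals}

\begin{assumption}
\label{as:arrivals}
$\E_k[A_k]=\lambda$ for all $k\ge1$.
\end{assumption}

This covers arrivals that are independent of the past and have mean $\lambda$, whether or not they are identically distributed. The statement in~\cite{PVN+24} mentions only $\E[A_k]=\lambda$, but its proof also takes the noise $\lambda-A_k$ to be independent of the current iterate. Assumption~\ref{as:arrivals} is how we make this hypothesis explicit. Without some condition of this kind, the statement is false.

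\begin{example}
\label{ex:blocks}
Take $\mathcal S=\{0,1\}$ and $\mathcal A=\{0,2\}$, and cut time into blocks of lengths $1,2,3,\dots$. Independently for each block, all its arrivals equal $2$ with probability $1/4$, and $0$ otherwise. Then $\E[A_k]=1/2$, and the time average of the arrivals tends to $1/2$ almost surely. The service rate $1$ is available. However, under any policy, the expected backlog after the $t$-th slot of a block is at least $t/4$. Hence $\overline Q=\infty$.
\end{example}

\subsection{The policy}

Given a convex function $f:\mathbf R^n\to\mathbf R$, SYL targets the solution of
\begin{align}
\underset{\mu\in C}{\text{minimize}}\ \ f(\mu)\qquad\text{subject to}\ \ \lambda\preceq\mu .
\label{eq:problem}
\end{align}
Let $\alpha_k:=1/\sqrt k$ and $W_k:=\sum_{i=1}^k\alpha_i$, so that $\sqrt k\le W_k\le2\sqrt k$. Starting from $s_0=0$, the learner updates
\begin{align}
y_k=[s_{k-1}]^+,\qquad s_k=s_{k-1}+\alpha_k(A_k-\mu_k).
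\label{eq:update}
\end{align}
Algorithm~\ref{alg:syl} specifies $\mu_k$ and $S_k$. It combines Algorithms~2 and~3 of~\cite{PVN+24}, with the maximization that defines $y_k$ solved in closed form.\footnote{Our indices are those of the general method~\cite[Algorithm~1]{PVN+24}. The printed Algorithm~2 shifts one index, which delays $y_k$ by a slot if read literally. The results hold under that reading too; see part E of the Appendix.} Ties and decompositions may be resolved by any predictable rule. Thus $y_k$, $\mu_k$, and $\bar\mu_k$ are predictable, and
\begin{align}
\E_k[Z_k]=\lambda-\bar\mu_k .
\label{eq:mean}
\end{align}

\begin{algorithm}[t]
\caption{Schedule as You Learn (SYL)~\cite{PVN+24}}
\label{alg:syl}
\begin{algorithmic}
\For{$k=1,2,\dots$}
\State 1) Choose $\mu_k\in\arg\min_{u\in C}\{f(u)-\langle y_k,u\rangle\}$.
\State 2) Set $\bar\mu_k=W_k^{-1}\sum_{i=1}^k\alpha_i\mu_i$.
\State 3) Draw $S_k$ from a distribution on $\mathcal S$ with mean $\bar\mu_k$.
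\State 4) Obtain $s_k$ and $y_{k+1}$ from Eq.~\eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\label{sec:main}

The key estimate concerns the recursion in Eq.~\eqref{eq:update} alone. It does not involve the objective.

\begin{lemma}
\label{lem:tail}
Suppose that Assumption~\ref{as:arrivals} holds, and run Eq.~\eqref{eq:update} with any predictable sequence $\mu_k$. Fix $\eta>0$ and a vector $w\succeq\lambda+\eta\one$. Let $L$ be a constant that bounds $\|A_k-\mu_k\|$ and $\|A_k-w\|$ for all $k$, and define
\begin{align*}
R_k:=\frac12\|[s_k]^+\|^2+\sum_{i=1}^k\alpha_i\langle y_i,\mu_i-w\rangle .
\end{align*}
Then, with $\theta:=\eta/(2L^3)$, for all $k\ge1$ and $t\ge0$,
\begin{align*}
\Prob(R_k\ge t)\le(ek)^{1/4}e^{-\theta t}.
\end{align*}
\end{lemma}

Take $w=\mu^\star$. Step~1 of SYL makes $R_k$ at least $W_k(f(\bar\mu_k)-f(\mu^\star))$. A rate that is too low therefore forces $R_k$ to be at least of order $\sqrt k$, and the probability of this is far below the $1/k$ that Proposition~\ref{prop:stability} asks for. This yields the theorem of~\cite{PVN+24}.

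\begin{theorem}
\label{th:main}
Suppose that Assumption~\ref{as:arrivals} holds, that $f$ is convex, and that \eqref{eq:problem} has a unique solution $\mu^\star$. If $\lambda+\eta\one\preceq\mu^\star$ for some $\eta>0$, then Algorithm~\ref{alg:syl} makes the system strongly stable, and
\begin{align*}
\overline Q\le\frac{D^2}{2\eta}.
\end{align*}
\end{theorem}

Uniqueness is automatic for the strongly convex objectives analyzed in~\cite{PVN+24}. The backlog bound equals the one that Proposition~\ref{prop:stability} gives for a scheduler that uses $\mu^\star$ from the first slot.

To create a margin without knowing $\lambda$, the authors of~\cite{PVN+24} suggest a slack variable. In this \emph{slack-variable form}, step~1 becomes
\begin{align}
(\hat\mu_k,\gamma_k)\in\underset{u\in C,\ \gamma\ge0}{\arg\min}\ \{\gamma^2-\gamma-\langle y_k,u-\gamma\one\rangle\}.
\label{eq:slack}
\end{align}
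Eq.~\eqref{eq:update} is run with $\mu_k:=\hat\mu_k-\gamma_k\one$, and $S_k$ is drawn with mean $r_k:=W_k^{-1}\sum_{i=1}^k\alpha_i\hat\mu_i$. The constraint $\lambda\preceq\mu$ may now be active at the optimum, so this is not a special case of Theorem~\ref{th:main}. Lemma~\ref{lem:tail} still applies, because $w$ need not be optimal.

\begin{theorem}
\label{th:slack}
Suppose that Assumption~\ref{as:arrivals} holds and that some $v\in C$ is strictly larger than $\lambda$ in every coordinate. Then the slack-variable form of SYL makes the system strongly stable.
\end{theorem}

The results have two limitations:
\begin{itemize}
\item[(i)] As in~\cite{PVN+24}, the arrivals are bounded and the set of schedules does not change over time.
\item[(ii)] The bound on $\overline Q$ is a long-run bound. It does not describe the backlog that builds up early in the learning.
\end{itemize}

\section{Conclusions}

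The stability of SYL follows from two facts. Backlogs grow at most linearly, and the learned rate is too low with probability $o(1/k)$. The second fact comes from one exponential moment bound on the learner's recursion. It would be interesting to adapt this bound to Markov-modulated arrivals, for which Assumption~\ref{as:arrivals} generally fails.

\appendix

\subsection{Proof of Proposition~\ref{prop:stability}}

By Eq.~\eqref{eq:plus}, $\|Q_{k+1}\|\le\|Q_k+Z_k\|$. Square this and apply $\E_k$. Since $Q_k$ is predictable and nonnegative,
\begin{align*}
\E_k[\|Q_{k+1}\|^2]\le{}&\|Q_k\|^2+D^2-2\epsilon\|Q_k\|_1\\
&+2\langle Q_k,\E_k[Z_k]+\epsilon\one\rangle .
\end{align*}
The last term is nonpositive outside an event of probability $p_k$. It is always at most $ck$ for a constant $c$, because $\|Q_k\|\le\|Q_1\|+kD$. Taking expectations and summing gives
\begin{align*}
\frac{2\epsilon}{k}\sum_{i=1}^k\E[\|Q_i\|_1]\le D^2+\frac{\|Q_1\|^2}{k}+\frac ck\sum_{i=1}^k ip_i .
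\end{align*}
The right-hand side tends to $D^2$, since $ip_i\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

We have $s_k\preceq y_k+\alpha_k(A_k-\mu_k)$, so Eq.~\eqref{eq:plus} gives
\begin{align*}
\|[s_k]^+\|^2\le\|y_k\|^2+2\alpha_k\langle y_k,A_k-\mu_k\rangle+L^2/k .
\end{align*}
Put $z_k:=\alpha_ky_k$ and $X_k:=\langle z_k,A_k-w\rangle$. As $y_k=[s_{k-1}]^+$, the last inequality says that
\begin{align}
R_k\le R_{k-1}+X_k+\frac{L^2}{2k},\qquad R_0=0.
\label{eq:step}
\end{align}
The vector $z_k$ is predictable and nonnegative, and $\|z_k\|\le\alpha_kLW_k\le2L$. Therefore
\begin{align*}
\E_k[X_k]&=\langle z_k,\lambda-w\rangle\le-\eta\|z_k\|,\\
\theta X_k^2&\le\theta L^2\|z_k\|^2\le2\theta L^3\|z_k\|=\eta\|z_k\| .
\end{align*}
Also, $\eta\le\|\E[w-A_1]\|\le L$, so $|\theta X_k|\le2\theta L^2=\eta/L\le1$. From $e^x\le1+x+x^2$ on $[-1,1]$, we obtain
\begin{align*}
\E_k[e^{\theta X_k}]\le1+\theta\,\E_k[X_k+\theta X_k^2]\le1 .
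\end{align*}
Since $R_{k-1}$ is known before slot $k$ and $\theta L^2/2\le1/4$, Eq.~\eqref{eq:step} now gives $\E[e^{\theta R_k}]\le e^{1/(4k)}\,\E[e^{\theta R_{k-1}}]$. Iterating and using $\sum_{i=1}^k1/i\le1+\log k$, we get $\E[e^{\theta R_k}]\le(ek)^{1/4}$. Markov's inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{th:main}}

First, $f(u)>f(\mu^\star)$ for every $u\in C\setminus\{\mu^\star\}$. Indeed, the points of the segment $[\mu^\star,u]$ near $\mu^\star$ are feasible for \eqref{eq:problem} because $\eta>0$. If $f(u)\le f(\mu^\star)$, convexity would make them solutions too.

Fix $\epsilon\in(0,\eta)$. The convex function $f$ is continuous and $C$ is compact. Hence there is a $\delta>0$ such that $f(u)\ge f(\mu^\star)+\delta$ for all $u\in C$ with $\|u-\mu^\star\|\ge\eta-\epsilon$. This includes every $u\in C$ with $u\not\succeq\lambda+\epsilon\one$.

Use Lemma~\ref{lem:tail} with $w=\mu^\star$ and $L=D$. The choice of $\mu_i$ gives $\langle y_i,\mu_i-\mu^\star\rangle\ge f(\mu_i)-f(\mu^\star)$. By Jensen's inequality,
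\begin{align*}
R_k\ge W_k\big(f(\bar\mu_k)-f(\mu^\star)\big).
\end{align*}
Consequently,
\begin{align*}
\Prob(\bar\mu_k\not\succeq\lambda+\epsilon\one)&\le\Prob(R_k\ge\delta\sqrt k)\\
&\le(ek)^{1/4}e^{-\theta\delta\sqrt k}=o(1/k).
\end{align*}
Eq.~\eqref{eq:mean} and Proposition~\ref{prop:stability} give $\overline Q\le D^2/(2\epsilon)$. Let $\epsilon\uparrow\eta$. \qed

\subsection{Proof of Theorem~\ref{th:slack}}

Choose $\eta\in(0,1/2]$ with $\lambda+2\eta\one\preceq v$, and put $w:=v-\eta\one$. Eq.~\eqref{eq:slack} gives $\gamma_k=\frac12[1-\|y_k\|_1]^+\le\frac12$. Thus Lemma~\ref{lem:tail} applies with $L=D+\sqrt n/2$. Comparing $(\hat\mu_i,\gamma_i)$ with $(v,\eta)$ in Eq.~\eqref{eq:slack} yields
\begin{align*}
\langle y_i,\mu_i-w\rangle\ge\gamma_i^2-\gamma_i+\eta-\eta^2\ge\eta/2-\gamma_i .
\end{align*}
Let $M_k:=\sum_{i=1}^k\alpha_i(A_i-\lambda)$. For each coordinate $j$,
\begin{align*}
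\tfrac12\|[s_k]^+\|^2+\tfrac12&\ge s_{k,j}\\
&=M_{k,j}+W_k(\lambda_j-r_{k,j})+\sum_{i=1}^k\alpha_i\gamma_i .
\end{align*}
Insert both bounds into the definition of $R_k$. The slack variables cancel, leaving
\begin{align*}
R_k-M_{k,j}\ge W_k(\lambda_j-r_{k,j}+\eta/2)-1/2 .
\end{align*}
Put $t_k:=\eta\sqrt k/8-1/4$, which is positive for large $k$. If $r_{k,j}<\lambda_j+\eta/4$, the right-hand side is at least $2t_k$. Then $R_k\ge t_k$ or $M_{k,j}\le-t_k$.

Azuma's inequality~\cite{Azu67} states that a real martingale $m_k$ with $m_0=0$ and $|m_i-m_{i-1}|\le c_i$ satisfies $\Prob(m_k\le-t)\le\exp(-t^2/(2\sum_{i\le k}c_i^2))$ for $t>0$. It applies to $M_{k,j}$ with $c_i=2D\alpha_i$. Together with Lemma~\ref{lem:tail}, it gives, for large $k$,
\begin{align*}
&\Prob\big(r_k\not\succeq\lambda+\tfrac\eta4\one\big)\\
&\quad\le(ek)^{1/4}e^{-\theta t_k}+n\exp\Big(-\frac{t_k^2}{8D^2(1+\log k)}\Big).
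\end{align*}
This is $o(1/k)$. Since $\E_k[Z_k]=\lambda-r_k$, Proposition~\ref{prop:stability} applies with $\epsilon=\eta/4$. \qed

\subsection{The delayed reading of the update}

Suppose that $y_k=[s_{k-2}]^+$, with $s_{-1}=s_0=0$. In part B, expand the square around $[s_{k-1}]^+$ instead of $y_k$. These two vectors coincide for $k=1$, and they differ by at most $\alpha_{k-1}L$ in norm for $k\ge2$. Eq.~\eqref{eq:step} therefore gains a term of at most $\alpha_k\alpha_{k-1}L^2\le\sqrt2L^2/k$, so it holds with $2L^2/k$ in place of $L^2/(2k)$. The bounds on $X_k$ are unchanged, and Lemma~\ref{lem:tail} follows with $ek$ in place of $(ek)^{1/4}$. The probabilities in parts C and D remain $o(1/k)$, so both theorems hold as stated.

\end{document}
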